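# AN IRRELEVANT TUNING VARIABLE CAN BEAT THE ORACLE IN ADDITIVE COEFFICIENT MODELING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The polynomial spline estimator and the BIC for the additive coefficient model are studied when the regressors have tail index $\kappa<2$. For splines of degree $p$, least squares attains the optimal rate, up to logarithms, for every $\kappa$, provided each coefficient is fitted with at least two tuning variables. With one regressor and one tuning variable the exact exponent of the error is found. It is suboptimal for every knot number precisely when $\kappa<(2p-1)/\{p(p+2)\}$. In that range an irrelevant variable, even a simulated one, improves the rate by a power of the sample size. BIC has a larger threshold, $2/(p+2)$, below which it adds exactly one irrelevant variable to the one-variable model. The estimator selected by BIC has the optimal exponent for every $\kappa$, and can converge polynomially faster than the oracle that fits the true model. The results cover stationary autoregressions with Gaussian errors.

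**Key words and phrases:** Additive coefficient model, BIC, infinite variance, oracle estimator, overfitting, polynomial spline, tail index.

## 1. Introduction

Structured nonparametric models are usually fitted in two steps. A criterion decides which components to keep, and these are then estimated by least squares. The standard of comparison is the oracle, which runs the second step on the true model. Keeping a superfluous component is expected to cost a constant factor and to gain nothing.

We examine this expectation in the additive coefficient model
$$Y_i=\sum_{l=1}^{d_1}\alpha_l(\mathbf X_i)T_{il}+\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i,\qquad \alpha_l(\mathbf x)=\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(x_s),\tag{1.1}$$
with regressors $\mathbf T_i$ and tuning variables $\mathbf X_i$. Xue and Yang (2006) fitted (1.1) by splines of degree $p$. They obtained the univariate rate of convergence and the consistency of BIC. Their theory is distinguished by allowing unbounded regressors, although moments of high order are required.

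That requirement fails in simple cases. Let $Y_i=\alpha(\mathbf X_i)Y_{i-1}+\varepsilon_i$ be stationary, with i.i.d. $\mathbf X_i$ and Gaussian errors, and let $|\alpha|$ exceed one somewhere. Then the regressor $T_i=Y_{i-1}$ satisfies $P(|T_i|>u)\asymp u^{-\kappa}$, where $E|\alpha(\mathbf X_i)|^\kappa=1$ (Kesten (1973) and Goldie (1991)). Any $\kappa>0$ can occur.

We ask whether the true model is still the right one to fit when moments are absent. The answer involves two thresholds,
$$\kappa_1=\frac{2p-1}{p(p+2)}\;<\;\kappa_2=\frac{2}{p+2}.$$
Table 1 gives it for one regressor whose coefficient depends on one of several candidate tuning variables. If the coefficient depends on two or more, neither threshold appears.

*Table 1. One relevant tuning variable. "Optimal" means up to a power of $\log n$.*

| Tail index | Oracle | Model selected by BIC | Estimator after BIC |
|---|---|---|---|
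| $\kappa>\kappa_2$ | optimal | true model | optimal |
| $\kappa_1\le\kappa<\kappa_2$ | optimal | one irrelevant variable added | optimal |
| $\kappa<\kappa_1$ | slower by a power of $n$ | one irrelevant variable added | optimal |

Least squares nearly interpolates the observations with the largest regressors. With one tuning variable, $p+2$ of them occasionally fall around a knot in a position where interpolation is unstable. With two tuning variables, observations that are close in one coordinate are far apart in the other. They can then be interpolated one at a time, at little cost.

The spline theory of additive and coefficient models (Stone (1985), Huang (1998), Huang and Shen (2004), Huang and Yang (2004) and Liu and Yang (2010)) compares the empirical Gram matrix with its expectation. So do the sharper results for general series estimators of Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015), and the one-sided bounds of Oliveira (2016). For $\kappa<2$ that expectation is infinite. Large regressors are known to accelerate estimation in linear autoregression (Hannan and Kanter (1977)) and in coefficient models with integrated regressors (Cai, Li and Park (2009)).

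Noise variables are also known to help least squares by acting as a ridge penalty (Kobak, Lomond and Sanchez (2020), Liao, Ma, Neuhierl and Shi (2023) and Ullah and Welsh (2024)). That effect reduces variance and uses more parameters than observations. Here the number of parameters is $o(n)$, one variable is added, and the gain is in the order of the bias. Zhu and Lu (2026) study the polynomial risk tails that nearly singular designs produce in linear regression. We know of no earlier version of either threshold.

Section 2 describes the setting and the best possible rate. Section 3 states the results on estimation, knot number and model selection. Section 4 verifies the assumptions in two examples. The assumptions and the proofs of the theorems are in the Appendix.

## 2. The Model

We observe $(Y_i,\mathbf X_i,\mathbf T_i)$, $1\le i\le n$, from (1.1), with $\mathbf X_i\in[0,1]^{d_2}$. The components are identified by $\int_0^1\alpha_{ls}=0$. Write $\alpha=(\alpha_1,\dots,\alpha_{d_1})^T$, and let $\|\cdot\|$ be the Lebesgue $L_2$ norm, so that
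$$\|\alpha\|^2=\sum_l\alpha_{l0}^2+\sum_{l,s}\|\alpha_{ls}\|^2 .$$
The Euclidean norm is $|\cdot|$.

Assumptions (C1)–(C4) of the Appendix say that $\mathbf X_i$ has a nondegenerate density given $\mathbf T_i$ and the past, that $\mathbf T_i$ has tail index $\kappa\in(0,2]$, and that the components have $r=p+1$ continuous derivatives. The value $\kappa=2$ stands for finite variance. Neither stationarity nor mixing is assumed. The regressors may be lagged responses. In contrast to Xue and Yang (2006), the tuning variables may not.

We abbreviate "with probability tending to one" to w.h.p. We write $U\lesssim V$ if $U\le V\log^Kn$ w.h.p. for some constant $K$, and $U\approx V$ if $U\lesssim V\lesssim U$. All rates are determined in this sense, and the best powers of $\log n$ are not sought. Put
$$N_*=n^{1/(\kappa r+1)},\qquad \rho_n=N_*^{-r}=n^{-r/(\kappa r+1)}.$$
The usual hypercube argument shows that $\rho_n$ cannot be improved.

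**Lemma 1.** *Let $\sigma\equiv1$ and let the errors be standard normal. Let $\mathcal A$ contain, for some $\alpha^0$, every vector obtained by subtracting from $\alpha^0_1$ a nonnegative function of $x_1$ with sufficiently small $C^r$ norm. Suppose the laws $P_\alpha$, $\alpha\in\mathcal A$, share the conditional distribution of $(\mathbf X_i,\mathbf T_i)$ given the earlier observations, and satisfy* (C1), (C2) *and* (C3)(i) *with common constants. Then for some $c>0$ and all large $n$, every estimator $\tilde\alpha$ has*
$$\sup_{\alpha\in\mathcal A}P_\alpha(\|\tilde\alpha-\alpha\|\ge c\rho_n)\ge1/8 .$$

**Proof.** Divide $[0,1]$ into $J=\lceil N_*\rceil$ equal intervals $I_j$. On each, either subtract or do not subtract a smooth bump of height $\eta=aJ^{-r}$, where $a$ is a small constant. Let $\alpha$ and $\alpha'$ differ on $I_j$ only. Let $Q$ generate $Y_i$ from $\alpha$ when $|\mathbf T_i|>1/\eta$, and from $\alpha'$ otherwise.

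The Kullback–Leibler divergence of $P_\alpha$ from $Q$ is at most
$$c_2J^{-1}\sum_iE_\alpha\min(1,\eta^2|\mathbf T_i|^2)\le Ca^\kappa .$$
The laws $Q$ and $P_{\alpha'}$ can be coupled until the first $i$ with $|\mathbf T_i|>1/\eta$ and $X_{i1}\in I_j$. Such an $i$ exists with $P_{\alpha'}$-probability at most $Ca^\kappa$. For small $a$, therefore, $P_\alpha$ and $P_{\alpha'}$ are within $1/2$ in total variation.

By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), the vertex nearest to $\tilde\alpha$ has expected Hamming error at least $J/4$ under some vertex. That error is at least $J/8$ with probability at least $1/8$, and then $\|\tilde\alpha-\alpha\|\ge c\eta$. ∎

## 3. Polynomial Spline Estimation

### 3.1. The estimators

Divide $[0,1]$ into $N$ cells of length $h=1/N$. A spline is a $C^{p-1}$ function that is a polynomial of degree at most $p$ on each cell, where $p\ge1$.

A model is a collection $S=(S_1,\dots,S_{d_1})$ of subsets of $\{1,\dots,d_2\}$, and inclusions between models are componentwise. The true model $S_0$ has $S_{0l}=\{s:\alpha_{ls}\ne0\}$, and $S_f$ is the full model. Let $\mathcal G_S$ consist of the vectors $g$ whose $l$th entry is a constant plus a sum of splines in the variables $x_s$, $s\in S_l$. Its dimension is $q_S=\sum_l\{1+|S_l|(N+p-1)\}$. The estimator of Xue and Yang (2006) is
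$$\hat\alpha_S=\operatorname*{argmin}_{g\in\mathcal G_S}\sum_{i=1}^n\{Y_i-\mathbf T_i^Tg(\mathbf X_i)\}^2 .\tag{3.1}$$
By Lemma A.2 it is unique w.h.p.

**Theorem 1.** *Assume* (C1)–(C4), *and let $S\supseteq S_0$. If no $S_l$ has exactly one element, or if $\kappa>\kappa_2$, then*
$$\|\hat\alpha_S-\alpha\|\lesssim N^{-r}+(N/n)^{1/\kappa}.$$
*In particular the error is $\lesssim\rho_n$ when $N\asymp N_*$.*

The exclusion of singletons is necessary. By the *one-variable case* we mean that $d_1=1$ and that $\alpha$ is a function of one coordinate, other than a polynomial of degree at most $p$. Define
$$\gamma=(p+2)\kappa+\frac1p,\qquad r_*=r-\Big(\frac1\gamma-\frac12\Big)_+ .$$
Then $r_*<r$ if and only if $\kappa<\kappa_1$.

**Theorem 2.** *Under* (C1)–(C4), *in the one-variable case the oracle satisfies*
$$\|\hat\alpha_{S_0}-\alpha\|\approx N^{-r_*}+(N/n)^{1/\kappa}.$$

The lower bound holds for each such $\alpha$, however smooth. As $\kappa\to0$, the order $r_*$ tends to $3/2$ for every degree $p$.

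The exponent $\gamma$ has a simple origin. Suppose $p+1$ observations lie in one cell and another lies just beyond the next knot, at distance $hA^{-1/p}$. Interpolating them magnifies the approximation error by the factor $A$. Least squares does interpolate them if all $p+2$ regressors exceed the typical maximum in a cell by the factor $A$. The probability of this at a given knot is about $A^{-1/p}A^{-(p+2)\kappa}=A^{-\gamma}$. The proof of the upper bound shows that no other configuration is worse.

### 3.2. Knot number selection

No choice of $N$ repairs the oracle. Minimizing the expression in Theorem 2 over $N$, and applying Theorem 1, gives the following.

**Corollary 1.** *In the one-variable case with $\kappa<\kappa_1$, every knot sequence allowed by* (C4) *gives*
$$\|\hat\alpha_{S_0}-\alpha\|\gtrsim n^{-r_*/(\kappa r_*+1)},$$
*which exceeds $\rho_n$ by a power of $n$. Every strictly larger model has error $\lesssim\rho_n$ when $N\asymp N_*$.*

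If the data contain no second tuning variable, one may append independent uniform random numbers. This preserves the assumptions.

The order $N_*$ can be found without knowing $\kappa$. Let $\hat N$ be the largest power of two for which
$$N^{-1}\sum_{i=1}^n\min(1,N^{-2r}|\mathbf T_i|^2)\ge1,\tag{3.2}$$
with $\hat N=1$ if there is none. The left side decreases in $N$. At $N=aN_*$, assumption (C3) shows that it is at least $c_3a^{-\kappa r-1}$ w.h.p. and has mean at most $c_4a^{-\kappa r-1}$. Hence $\hat N/N_*$ and $N_*/\hat N$ are both $O_p(1)$.

### 3.3. Model selection

Let $R_S$ be the minimum in (3.1). As in Xue and Yang (2006), all models are fitted with the same knots, and $\hat S$ minimizes
$$\mathrm{BIC}_S=\log(R_S/n)+q_S\log(n)/n .$$

**Theorem 3.** *Assume* (C1)–(C4), *let $d_2\ge2$, and take $N\asymp N_*$ or $N=\hat N$.*

(i) *For every $\kappa$, one has $\|\hat\alpha_{\hat S}-\alpha\|\lesssim\rho_n$.*

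(ii) *If no $S_{0l}$ has exactly one element, or if $\kappa>\kappa_2$, then $\hat S=S_0$ w.h.p.*

(iii) *In the one-variable case with $\kappa<\kappa_2$, w.h.p. $\hat S$ consists of the relevant variable and exactly one irrelevant variable.*

Since $\kappa_1<\kappa_2$, BIC abandons the true model before fitting it becomes harmful. For $\kappa<\kappa_1$, any consistent selector followed by (3.1) inherits the slow rate of Corollary 1. We do not determine the selected model in the one-variable case at $\kappa=\kappa_2$, although (i) holds there.

## 4. Examples

### 4.1. Independent observations

Let $(\mathbf X_i,\mathbf T_i)$ be i.i.d. and independent of the i.i.d. errors. Suppose the density of $\mathbf X_i$ given $\mathbf T_i$ lies between two positive constants. Then (C1) holds.

If $E\mathbf T\mathbf T^T$ is finite and nonsingular, (C3) holds with $\kappa=2$. It holds with $\kappa<2$ if $P(|v^T\mathbf T|>u)\asymp u^{-\kappa}$, uniformly over unit vectors $v$ and $u\ge1$. Indeed, in the notation of (C3), for large $K$,
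$$E\{v^T\psi_u(\mathbf T)\}^2\ge K^{-2}P(|v^T\mathbf T|>u,\ |\mathbf T|\le Ku)\ge cu^{-\kappa},$$
and Chebyshev's inequality applies to each entry of the sum in (C3)(ii).

The proof of Theorem 1 uses $\alpha$ only through the $C^r$ norms of its components. Thus $\rho_n$ is here the minimax rate over $C^r$ balls, up to logarithms.

### 4.2. An autoregression

Let $Y_i=\alpha(\mathbf X_i)Y_{i-1}+\varepsilon_i$, either stationary or started at $Y_0=0$. The $\mathbf X_i$ are i.i.d. with density between two positive constants. They are independent of the i.i.d. errors, which have mean zero and variance one.

**Lemma 2.** *If $\alpha$ is continuous and nonconstant, and $E|\alpha(\mathbf X_i)|^\kappa=1$ with $0<\kappa<2$, then* (C1)–(C3) *hold for $T_i=Y_{i-1}$.*

**Proof.** Only (C3) needs proof. We use Theorem 4.1 of Goldie (1991). Let $(U_i,V_i)$ be i.i.d., with $U$ bounded, $E|U|^\kappa=1$ and $E|V|^\kappa<\infty$. Suppose $\log|U|$ is nonarithmetic given $U\neq0$, and $P(Ux+V=x)<1$ for all $x$. Then the stationary solution of $Z_i=U_iZ_{i-1}+V_i$ has $u^\kappa P(|Z|>u)\to C\in(0,\infty)$.

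This applies to $(\alpha(\mathbf X_i),\varepsilon_i)$ and to $(|\alpha(\mathbf X_i)|,|\varepsilon_i|)$. The second solution dominates $|Y_i|$, which gives (C3)(i).

Let $L=\lceil\log^2n\rceil$, and let $Y_i'$ be obtained by restarting the recursion from zero at time $i-L$. Then $E|Y_i-Y_i'|^{\kappa/2}\le C\varrho^L$ for $i\ge L$, where $\varrho=E|\alpha(\mathbf X_i)|^{\kappa/2}<1$. So w.h.p. $|Y_i-Y_i'|\le1$ for all $L\le i<n$. Comparison with the stationary solution also gives $P(|Y_i'|>u+1)\ge cu^{-\kappa}$ for the levels $u$ in (C3)(ii). The $Y_i'$ are $L$-dependent, so the number of these exceedances has variance at most $2L$ times its mean. Chebyshev's inequality gives (C3)(ii). ∎

If $\alpha>0$, $Y_0=0$ and the errors are Gaussian, Lemma 1 also applies, because lowering $\alpha$ slightly preserves the domination.

For instance, take $\mathbf X_i$ uniform and $\alpha(\mathbf x)=e^{x_1-b}$ with $b>1/2$. The tail index solves $b=\kappa^{-1}\log\{(e^\kappa-1)/\kappa\}$. The value $\kappa=0.1$ corresponds to $b\doteq0.504$, for which $\alpha$ ranges from $0.60$ to $1.64$. Table 2 lists the resulting theoretical exponents.

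*Table 2. The thresholds, and the exponent $a$ in the error $n^{-a}$ when $\kappa=0.1$.*

| $p$ | $\kappa_1$ | $\kappa_2$ | Oracle with its best $N$ | After BIC |
|---|---|---|---|---|
| 1 | 1/3 | 2/3 | 1.48 | 1.67 |
| 2 | 3/8 | 1/2 | 1.93 | 2.31 |
| 3 | 1/3 | 2/5 | 2.48 | 2.86 |

## Appendix

### A.1. Assumptions and notations

Call a deterministic sequence *intermediate* if it eventually lies between $n^\epsilon$ and $n^{1-\epsilon}$ for some $\epsilon>0$. Let $\psi_u(\mathbf t)=\mathbf t/\max(|\mathbf t|,u)$, so that $|\psi_u(\mathbf t)|^2=\min(1,|\mathbf t|^2/u^2)$.

(C1) *There is a filtration for which $\mathbf X_i$ and $\varepsilon_i$ are $\mathcal F_i$-measurable and $\mathbf T_i$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, $\mathbf X_i$ has a density on $[0,1]^{d_2}$ with values in $[c_1,c_2]$, where $0<c_1\le c_2<\infty$.*

(C2) *The $\varepsilon_i$ have a common law with mean zero and variance one, and $\varepsilon_i$ is independent of $(\mathcal F_{i-1},\mathbf X_i)$. The function $\sigma$ is measurable and lies between two positive constants.*

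(C3) *There are $\kappa\in(0,2]$ and $c_3,c_4>0$ such that*

&nbsp;&nbsp;(i) *$E|\psi_u(\mathbf T_i)|^2\le c_4u^{-\kappa}$ for all $i$ and $u>0$;*

&nbsp;&nbsp;(ii) *if $m$ is intermediate and $u=(n/m)^{1/\kappa}$, then $\sum_{i\le n}\psi_u(\mathbf T_i)\psi_u(\mathbf T_i)^T\ge c_3mI$ w.h.p.*

(C4) *Each $\alpha_{ls}$ is in $C^r([0,1])$, and $N$, when deterministic, is intermediate.*

The letters $c$ and $C$ denote positive constants that may change. Put
$$\zeta_i=\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i,\qquad \|g\|_n^2=\sum_i\{\mathbf T_i^Tg(\mathbf X_i)\}^2,\qquad \tau_0=(n/N)^{1/\kappa}.$$
Let $\Pi_S$ be the orthogonal projection of $\mathbb R^n$ associated with (3.1).

We use the B-splines $B_j(x)=B(Nx-j)$, $-p\le j<N$, where
$$B(y)=\frac1{p!}\sum_{k=0}^{r}(-1)^k\binom rk(y-k)_+^p .\tag{A.1}$$
They are nonnegative, sum to one on $[0,1]$, have supports of length $rh$, and satisfy $\int B_j\le h$. On each cell, $r$ of them are nonzero and form a basis of the polynomials of degree at most $p$. Hence $\|\sum\beta_jB_j\|^2\asymp h|\beta|^2$. Also, the coefficient of $B_j$ in a spline $f$ is at most $C\sup|f|$ in modulus, the supremum being over any one cell in the support of $B_j$.

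Every $C^r$ function is within $Ch^r$ of a spline in the supremum norm (de Boor (2001)). Polynomial interpolation of such a function at $r$ distinct points of an interval of length $L$ has error at most $CL^r$ on that interval.

### A.2. Technical lemmas

The first lemma allows configurations to be counted as if the observations were independent.

**Lemma A.1.** *For $1\le\nu\le k$, let $\omega_{\nu i}\ge0$ be $\mathcal F_{i-1}$-measurable, with $\sum_i\omega_{\nu i}\le\Omega_\nu$ for constants $\Omega_\nu$. For Borel $F\ge0$,*
$$E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\omega_{1i_1}\cdots\omega_{ki_k}F(\mathbf X_{i_1},\dots,\mathbf X_{i_k})\le c_2^k\,\Omega_1\cdots\Omega_k\int F .$$

**Proof.** Both sides integrate $F$ against finite measures, so we may take $F=\prod f_\nu$ with indicators $f_\nu$. Let $\mu_\nu=c_2\int f_\nu$ and $\Omega_{\nu i}=\Omega_\nu-\sum_{j\le i}\omega_{\nu j}$. For $I\subseteq\{1,\dots,k\}$, let $Z_i(I)$ be the sum of $\prod_{\nu\in I}\omega_{\nu i_\nu}f_\nu(\mathbf X_{i_\nu})$ over distinct $i_\nu\le i$, with $Z_i(\emptyset)=1$. By (C1),
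$$E\{Z_i(I)\mid\mathcal F_{i-1}\}\le Z_{i-1}(I)+\sum_{\nu\in I}\mu_\nu\omega_{\nu i}Z_{i-1}(I\setminus\{\nu\}).$$
Since $\Omega_{\nu,i-1}=\Omega_{\nu i}+\omega_{\nu i}$, expanding the products shows that $\sum_IZ_i(I)\prod_{\nu\notin I}\mu_\nu\Omega_{\nu i}$ is a nonnegative supermartingale. Compare its means at $i=n$ and $i=0$. ∎

If the bounds $\Omega_\nu$ hold only on some event, we set $\omega_{\nu i}=0$ from the first time the running sum exceeds $\Omega_\nu$. This preserves predictability and changes nothing on that event. We do this without further mention.

**Lemma A.2.** *Let $\lambda=\frac12c_1c_3N\tau_0^2(\log n)^{2-4/\kappa}$. W.h.p., $\|g\|_n^2\ge\lambda\|g\|^2$ for all $g\in\mathcal G_{S_f}$. Moreover, $|\Pi_{S_f}\zeta|^2=O_p(N\log\log n)$.*

**Proof.** Let $\varphi$ be the vector of an orthonormal basis of the scalar additive splines. These splines satisfy $\|f\|_\infty^2\le CN\|f\|^2$, so $|\varphi|^2\le CN$. Put $q=q_{S_f}$, $m=N\log^2n$ and $u=(n/m)^{1/\kappa}$. Let $Z_i=y_iy_i^T$ with $y_i=\psi_u(\mathbf T_i)\otimes\varphi(\mathbf X_i)$. In operator norm $\|Z_i\|\le CN$. By (C1) and (C3),
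$$\sum_iE(Z_i\mid\mathcal F_{i-1})\ge c_1c_3mI\ \text{ w.h.p.},\qquad\Big\|\sum_iE(Z_i^2\mid\mathcal F_{i-1})\Big\|=O_p(Nm).$$

We apply Theorem 1.2 of Tropp (2011). For a symmetric $q\times q$ martingale started at zero with increments of norm at most $R$, the probability that its largest eigenvalue reaches $t$ while its predictable variation has norm at most $v$ is at most $q\exp\{-t^2/(2v+2Rt/3)\}$. Take the increments $E(Z_i\mid\mathcal F_{i-1})-Z_i$, with $t=c_1c_3m/2$ and $v=KNm$. For each fixed $K$ the bound tends to zero, so $\sum Z_i\ge tI$ w.h.p. With $z_i=\mathbf T_i\otimes\varphi(\mathbf X_i)$, it follows that $G=\sum z_iz_i^T\ge u^2tI=\lambda I$.

For the second claim we use the recursion of Lai and Wei (1982). Let $V_i=\lambda I+\sum_{j\le i}z_jz_j^T$, $s_i=\sum_{j\le i}z_j\zeta_j$ and $Q_i=s_i^TV_i^{-1}s_i$. By (C2),
$$EQ_i\le EQ_{i-1}+CE\,z_i^TV_i^{-1}z_i .$$
Each $z_i^TV_i^{-1}z_i$ is at most one, and the expected number of $i$ with $|\mathbf T_i|>\tau_0$ is at most $c_4N$. Define $V_i'$ like $V_i$, using only the remaining observations. For these, $z_i^TV_i^{-1}z_i\le\log(\det V_i'/\det V_{i-1}')$, and the sum of their $|z_i|^2$ has mean at most $CN^2\tau_0^2$. Jensen's inequality gives
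$$EQ_n\le CN+Cq\log\{1+CN^2\tau_0^2/(q\lambda)\}\le CN\log\log n .$$
When $G\ge\lambda I$, one has $|\Pi_{S_f}\zeta|^2=s_n^TG^{-1}s_n\le2Q_n$. ∎

Now let $\ell\to\infty$ with $\ell\le\log^3n$, and put
$$M=N/\ell,\qquad\tau=(n/M)^{1/\kappa},\qquad w_i=|\mathbf T_i|/\tau,\qquad H=\{i:w_i>1\}.$$
Observations in $H$ are called *heavy*. By (C3)(i), for $0\le a<\kappa$,
$$E\sum_i\min(1,w_i^2)\le c_4M,\qquad E\sum_{i\in H}w_i^a\le\frac{c_4\kappa M}{\kappa-a}.\tag{A.2}$$

Let $L_{sj}=\sum_{i\notin H}w_i^2B_j(X_{is})$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning shows that $\exp(L_{sj}-2c_2h\sum_{i\notin H}w_i^2)$ has mean at most one. By (A.2), $\sum_{s,j}e^{L_{sj}}=O_p(N)$. Consequently
$$\max_{s,j}L_{sj}=O_p(\log n),\qquad\sum_{s,j}L_{sj}^2=O_p(N).\tag{A.3}$$

Distinct heavy observations $i,i'$ are *$s$-neighbors* if $|X_{is}-X_{i's}|\le rh$. For a set $D$ of one or two coordinates, join two heavy observations if they are $s$-neighbors for some $s\in D$. The connected components are called *clusters*. No function $B_j(x_s)$ with $s\in D$ is nonzero at points of two different clusters.

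**Lemma A.3.** (i) *For fixed $K\ge1$ and $0\le a<\kappa$, the clusters $\mathcal C$ satisfy $\sum_{\mathcal C}K^{|\mathcal C|}\prod_{i\in\mathcal C}w_i^a=o_p(N)$.*

(ii) *If $|D|=2$, then w.h.p. $H$ can be ordered so that each element has, for at least one $s\in D$, no $s$-neighbor among its predecessors.*

**Proof.** (i) By (A.2), $\sum_Hw_i^a\le\Omega=N/\sqrt\ell$ w.h.p. Counting spanning trees shows that the connected $k$-tuples have volume at most $k^{k-2}(4rh)^{k-1}$. Each cluster of size $k$ gives $k!$ such tuples. Lemma A.1 therefore bounds the mean of the sum, on this event, by $N\sum_{k\ge1}(CK\Omega h)^k=o(N)$.

(ii) Build the order backwards. Repeatedly remove an element that lacks one of the two kinds of neighbor among the remaining elements. If this stops early, every remaining element has both kinds of neighbor.

In that case, walk among the remaining elements, alternating the two kinds, until an element is repeated. This gives a cycle through $k\ge2$ distinct elements, whose edge kinds are determined by the first edge. Both kinds occur, so the edges of each kind form a forest. The two forests constrain different coordinates, so such tuples have volume at most $2(2rh)^k$. By Lemma A.1 the probability of a cycle is at most $o(1)+2\sum_{k\ge2}(2rc_2\Omega h)^k\to0$. ∎

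This ordering is the peeling device used to solve sparse linear systems in perfect hashing (Majewski, Wormald, Havas and Czech (1996)). It yields the approximation result behind Theorem 1.

**Lemma A.4.** *Let $S_l\supseteq S_{0l}$, and suppose $|S_l|\ne1$ or $\kappa>\kappa_2$. There is a random additive spline $\tilde g_l$ in the variables of $S_l$ with*
$$\|\alpha_l-\tilde g_l\|=O_p(h^r),\qquad\sum_iw_i^2(\alpha_l-\tilde g_l)^2(\mathbf X_i)=O_p(Nh^{2r}).$$

**Proof.** The case $S_l=\emptyset$ is trivial. Otherwise choose an additive spline $g$ in these variables with $\|\alpha_l-g\|_\infty\le Ch^r$. We construct $f=\sum\delta_{sj}B_j(x_s)$ such that
$$\sum\delta_{sj}^4=O_p(Nh^{4r}),\qquad\sum_{i\in H}w_i^2(\alpha_l-g-f)^2(\mathbf X_i)=O_p(Nh^{2r}).\tag{A.4}$$
Then $\tilde g_l=g+f$ suffices. Indeed $\|f\|^2\le Ch\sum\delta_{sj}^2=O_p(h^{2r})$, and by (A.3) and the Cauchy–Schwarz inequality,
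$$\sum_{i\notin H}w_i^2f^2(\mathbf X_i)\le C\sum L_{sj}\delta_{sj}^2=O_p(Nh^{2r}).$$

*Case 1: $|S_l|\ge2$.* Choose $D\subseteq S_l$ with two elements, and go through $H$ in the order of Lemma A.3(ii). At observation $i$, take the coordinate $s$ provided there and a $j$ with $B_j(X_{is})\ge1/r$. Add the multiple of $B_j(x_s)$ that cancels the current residual at $i$.

This function vanishes at all predecessors and on all other clusters. In particular it has not been used before. The step multiplies the largest residual in the cluster of $i$ by at most $1+r$. At the end all heavy residuals are zero, and
$$\sum\delta_{sj}^4\le Ch^{4r}\sum_{\mathcal C}|\mathcal C|(1+r)^{4|\mathcal C|}.$$
Lemma A.3(i) with $a=0$ gives (A.4).

*Case 2: $|S_l|=1$.* Take $D=S_l$. A cluster $\mathcal C$ of size $k$ lies in an interval, made of cells, of length at most $Ckh$. Let $\pi$ be a polynomial of degree at most $p$ interpolating $\alpha_l$ at the $r$ points of $\mathcal C$ with the largest $w_i$. If $k<r$, use arbitrary further points of the interval.

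On the interval, $|\alpha_l-\pi|$ and $|\pi-g|$ are at most $Ck^rh^r$. Let $\delta^0_{\mathcal C}$ list the coefficients of $\pi-g$ for the at most $rk$ B-splines that are nonzero somewhere on $\mathcal C$. Its entries are at most $Ck^rh^r$ in modulus. Let $f$ have these coefficients for every cluster, and zero coefficients elsewhere. Then $g+f=\pi$ on $\mathcal C$.

Let $W_{\mathcal C}$ be the $(p+2)$th largest $w_i$ in $\mathcal C$, or $1$ if $k\le r$. We obtain, for every $\kappa$,
$$\sum_{i\in\mathcal C}w_i^2(\alpha_l-g-f)^2(\mathbf X_i)+|\delta_{\mathcal C}^0|^2\le Ck^{2r+1}h^{2r}W_{\mathcal C}^2,\qquad W_{\mathcal C}^{p+2}\le\prod_{i\in\mathcal C}w_i.\tag{A.5}$$
If $\kappa>\kappa_2$, Lemma A.3(i) with $a=2/(p+2)$ gives (A.4). ∎

The last lemma supplies the configurations used in the lower bounds. Consider the one-variable case, and write $X_i$ for the relevant coordinate. Fix a nondegenerate interval $I$ on which $|\alpha^{(r)}|\ge c$. Fix disjoint nondegenerate closed intervals $E_1,\dots,E_r$ in $[-1/2,-1/4]$. Let $E_{r+1}\subseteq[-1/5,1/5]$ be an interval of length $\eta$, which may depend on $n$.

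Consider a knot $jh$ whose two adjacent cells lie in $I$. A *trap of level $u$* at this knot consists of $r+1=p+2$ observations with $|T_i|>u$ whose values $NX_i-j$ lie one in each of $E_1,\dots,E_{r+1}$. For a trap, let $\Lambda f$ be the divided difference of $y\mapsto f\{h(j+y)\}$ at these values. The values are separated by a constant, so
$$|\Lambda f|\le C\max_{i\in\text{trap}}|f(X_i)|,\qquad|\Lambda\alpha|\ge ch^r.\tag{A.6}$$
Also, $\Lambda$ annihilates polynomials of degree at most $p$.

**Lemma A.5.** *Let $\kappa<2$, let $m=o(N)$ be intermediate, and let $u=(n/m)^{1/\kappa}$. If $\mu=N(mh)^{p+2}\eta\to\infty$, then the number of knots with a trap of level $u$, divided by $\mu$, is bounded away from zero in probability.*

**Proof.** Apply (C3)(ii) at the level $Ku$, for fixed $K>1$. W.h.p.,
$$c_3K^{-\kappa}m\le\#\{i:|T_i|>u\}+K^{-2}\sum_i\psi_u(T_i)^2 .$$
The last sum is $O_p(m)$ and $\kappa<2$. So the number of exceedances of $u$, divided by $m$, is bounded away from zero in probability.

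Using auxiliary randomness, mark $i$ with probability $c_1/f_i(\mathbf X_i)$, where $f_i$ is the conditional density in (C1). Given the past, $i$ is marked with probability $c_1$, and if it is marked then $\mathbf X_i$ is uniform. Exceedances are predictable, so the marked exceedances form an initial segment of an i.i.d. uniform sequence. With probability arbitrarily close to one, this segment has at least $m'=\lfloor cm\rfloor$ terms, for suitably small $c$.

Since $m'h\to0$, the first $m'$ terms occupy all $p+2$ windows at a given knot with probability at least a constant times $(mh)^{p+2}\eta$. The windows of different knots are disjoint. Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan (1983)). So the number of occupied knots has variance at most its mean, and Chebyshev's inequality completes the proof. ∎

### A.3. Proofs of the convergence rates

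**Proof of Theorem 1.** Take $\ell=\log\log n$, and let $\tilde g\in\mathcal G_S$ have the entries given by Lemma A.4. Then
$$\|\alpha-\tilde g\|_n^2=O_p(\ell^{2/\kappa}N\tau_0^2h^{2r}).\tag{A.7}$$
Because (3.1) is a projection, $\|\hat\alpha_S-\tilde g\|_n\le\|\alpha-\tilde g\|_n+|\Pi_{S_f}\zeta|$. Divide by $\sqrt\lambda$, apply Lemma A.2, and add $\|\alpha-\tilde g\|$. This gives
$$\|\hat\alpha_S-\alpha\|=o_p\{(\log n)^{2/\kappa}(h^r+\tau_0^{-1})\}.\qquad∎$$

**Proof of Theorem 2.** Take $\ell=\log^3n$, so that $\tau\approx\tau_0$. Clusters are formed in the relevant coordinate. Write $\hat\alpha=\hat\alpha_{S_0}$, and let $\bar\alpha$ solve (3.1) with $Y_i$ replaced by $\alpha(X_i)T_i$. By Lemma A.2,
$$\|\hat\alpha-\bar\alpha\|\lesssim\tau^{-1}.\tag{A.8}$$

*Step 1. Reduction to clusters.* Fix a spline $g$ with $\|\alpha-g\|_\infty\le Ch^r$. Put $e_i=(\alpha-g)(X_i)$ and $\mathbf b_i=(B_j(X_i))_j$. Define
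$$G_H=\sum_{i\in H}w_i^2\mathbf b_i\mathbf b_i^T,\qquad v_H=\sum_{i\in H}w_i^2\mathbf b_ie_i,$$
and let $G_L$, $v_L$ be the same sums over $i\notin H$. By (A.3) and Lemma A.2,
$$\|G_L\|\lesssim1,\qquad|v_L|\lesssim h^r\sqrt N,\qquad\|(G_H+G_L)^{-1}\|\lesssim1 .$$

Let $\beta$ be the coefficient vector of $\bar\alpha-g$, so that $(G_H+G_L)\beta=v_H+v_L$. Let $\delta=(G_H+I)^{-1}v_H$. Then
$$(G_H+G_L)(\beta-\delta)=v_L+(I-G_L)\delta,\qquad(G_H+I)(\delta-\beta)=(G_L-I)\beta-v_L .$$
These two identities give
$$\|\bar\alpha-\alpha\|+h^r\approx h^{1/2}|\delta|+h^r.\tag{A.9}$$
The vector $\delta$ splits into disjoint blocks, one for each cluster, and is zero elsewhere. The block $\delta_{\mathcal C}$ minimizes
$$\Psi_{\mathcal C}(z)=\sum_{i\in\mathcal C}w_i^2(e_i-\mathbf b_i^Tz)^2+|z|^2 .$$

*Step 2. Upper bound.* Let $k=|\mathcal C|$. By (A.5),
$$|\delta_{\mathcal C}|^2\le\Psi_{\mathcal C}(\delta^0_{\mathcal C})\le Ck^{2r+1}h^{2r}W_{\mathcal C}^2 .$$

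A second bound does not involve the weights. By Jacobi's formula, the least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle (1990)). Apply this to the equations $w_i\mathbf b_i^Tz=w_ie_i$, $i\in\mathcal C$, and $z=0$. Each subsystem sets some coordinates to zero and finds the rest by inverting a square submatrix of $(B_j(X_i))_{i\in\mathcal C,j}$.

All minors of this matrix are at most one in modulus, by Hadamard's inequality. Let $\Gamma_{\mathcal C}\ge1$ be the largest reciprocal modulus of a nonzero minor. By Cramer's rule, the entries of $\delta_{\mathcal C}$ are at most $Ckh^r\Gamma_{\mathcal C}$ in modulus. Hence $|\delta_{\mathcal C}|\le Ck^{r+1}h^r\min(\Gamma_{\mathcal C},W_{\mathcal C})$. With $\theta=1-1/\log n$, the definition of $\gamma$ and (A.5) give
$$(|\delta_{\mathcal C}|/h^r)^{\theta\gamma}\le C^k\,\Gamma_{\mathcal C}^{\theta/p}\prod_{i\in\mathcal C}w_i^{\theta\kappa}.\tag{A.10}$$

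Next, let $Q$ be a nonzero polynomial in $k$ variables with integer coefficients and degree at most $p$ in each variable. Then
$$\int_{[0,1]^k}|Q|^{-\theta/p}\le\{2/(1-\theta)\}^k=(2\log n)^k .\tag{A.11}$$
To see this, factor $Q$ over $\mathbb C$ as a polynomial in the last variable. By Hölder's inequality, the at most $p$ linear factors contribute at most $2/(1-\theta)$ to the integral in that variable. The leading coefficient is a polynomial of the same kind in $k-1$ variables, and induction applies.

Fix the cells containing the $k$ points. By (A.1), $(p!)^k$ times any minor is either identically zero or such a polynomial in the fractional parts of the $NX_i$. There are at most $2^{k+rk}$ minors. In a connected configuration, consecutive points have cell indices differing by at most $r$, so there are at most $k!\,N(r+1)^k$ assignments of cells. By (A.11), the integral of $\Gamma^{\theta/p}$ over connected $k$-tuples is therefore at most $k!\,N(Ch\log n)^k$.

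By (A.2), $\sum_Hw_i^{\theta\kappa}\le\Omega=N(\log n)^{-3/2}$ w.h.p. On this event, Lemma A.1 bounds the mean of the sum of (A.10) over all clusters by $N\sum_{k\ge1}(C\Omega h\log n)^k=o(N)$. Thus
$$\sum_{\mathcal C}(|\delta_{\mathcal C}|/h^r)^{\theta\gamma}\le N\quad\text{w.h.p.}$$
If $\gamma\le2$, this gives $|\delta|\le h^rN^{1/(\theta\gamma)}\le Ch^rN^{1/\gamma}$. If $\gamma>2$, use $x^2\le1+x^{\theta\gamma}$ for large $n$ to get $|\delta|\le Ch^r\sqrt N$. In both cases $h^{1/2}|\delta|\le CN^{-r_*}$ w.h.p. With (A.8) and (A.9), this proves the upper bound.

*Step 3. If $\gamma<2$, then $h^{1/2}|\delta|\gtrsim N^{-r_*}$.* Put
$$A=N^{1/\gamma}(\log n)^{-K},\qquad\eta=A^{-1/p},\qquad E_{r+1}=[\eta,2\eta],\qquad u=\tau A\log n .$$
Then $m=nu^{-\kappa}=M(A\log n)^{-\kappa}$ is intermediate, because $\kappa/\gamma<1/3$. For $K$ large,
$$\mu=(\log n)^{K\gamma-(3+\kappa)(p+2)}\to\infty,$$
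so Lemma A.5 applies. There are $O_p(m)$ exceedances of $u$ and $O_p(M)$ heavy observations. By Lemma A.1, the number of traps with a further heavy observation within $(r+1)h$ of the knot is $O_p(\mu Mh)=o_p(\mu)$. Hence w.h.p. some trap is an entire cluster $\mathcal C$.

Let $jh$ be its knot, and work on the two adjacent cells. Let $\pi$ interpolate $\alpha$ at the $r$ points to the left of the knot, so that $|\alpha-\pi|\le Ch^r$. For some $t$ with $|t|\le CAh^r$, the spline $\pi+t(Nx-j)_+^p$ interpolates $\alpha$ on all of $\mathcal C$. Evaluating $\Psi_{\mathcal C}$ at the coefficients of this spline minus $g$ gives $\Psi_{\mathcal C}(\delta_{\mathcal C})\le CA^2h^{2r}$.

Since $w_i>A\log n$ on $\mathcal C$, the spline $f=g+\sum_k\delta_kB_k$ is within $Ch^r/\log n$ of $\alpha$ on $\mathcal C$. By (A.6), $|\Lambda f|\ge ch^r$.

On the other hand, on the two cells $f-\pi$ is a polynomial plus $t'(Nx-j)_+^p$, where
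$$|t'|\le C\sup|f-\pi|\le C(h^r+|\delta_{\mathcal C}|).$$
By (A.6), $|\Lambda f|\le C\eta^p|t'|$. Therefore $|\delta_{\mathcal C}|\ge cAh^r$, as claimed.

*Step 4. We show that $\tau^{-1}\lesssim\|\hat\alpha-\alpha\|+h^r$.* Let
$$\xi(t)=\sum_{i\le t,\ i\notin H}\tau^{-1}T_i\zeta_i\mathbf b_i .$$
By Doob's inequality and (A.2), $\max_t|\xi(t)|^2=O_p(M)$.

We use the following stopping argument twice. Suppose a nonnegative adapted process starts at zero, and its conditional drifts are bounded by nonnegative predictable terms whose total is $O_p(a_n)$. Then its final value is $O_p(a_n)$. To see this, stop before the total exceeds $Ka_n$ and apply Markov's inequality.

Expand
$$|\xi(n)|^2=\sum_{i\notin H}w_i^2\zeta_i^2|\mathbf b_i|^2+2\sum_{i\notin H}\tau^{-1}T_i\zeta_i\mathbf b_i^T\xi(i-1).$$
The second sum is a martingale with predictable variation at most $Ch\max_t|\xi(t)|^2\sum_{i\notin H}w_i^2=O_p(hM^2)$. It is therefore $o_p(M)$. Since $|\mathbf b_i|^2\ge1/r$, the first sum is at least
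$$c\sum_{i\notin H}w_i^2\min(1,\varepsilon_i^2)=c'\sum_{i\notin H}w_i^2+O_p(\sqrt M).$$
By (C3)(ii) at the level $\tau/K$, w.h.p. $K^2\sum_{i\notin H}w_i^2\ge c_3K^\kappa M-|H|$. Here $|H|=O_p(M)$ and $K$ is arbitrary. So $|\xi(n)|^2/M$ is bounded away from zero in probability.

Let $\mathcal J_t$ be the set of $j$ with $B_j(X_i)\ne0$ for some heavy $i\le t$, and put $Z_t=\sum_{j\in\mathcal J_t}\xi_j(t)^2$. The conditional drift of $Z_t$ is at most $Chw_t^2|\mathcal J_{t-1}|$ if $t\notin H$, and at most $Ch|\xi(t-1)|^2$ if $t\in H$. These bounds total $O_p(hM^2)$, so $Z_n=o_p(M)$. Hence
$$\sum_{j\notin\mathcal J_n}\xi_j(n)^2\gtrsim N .$$

Let $\hat\beta$ be the coefficient vector of $\hat\alpha-g$. For $j\notin\mathcal J_n$, the $j$th normal equation reads $(G_L\hat\beta-v_L)_j=\xi_j(n)/\tau$. It follows that $\sqrt N/\tau\lesssim|\hat\beta|+h^r\sqrt N$, which is the claim.

*Step 5. Conclusion.* On each cell in $I$, the $r$th finite difference of $\alpha-\hat\alpha$ with step $h/(r+1)$ has modulus at least $ch^r$. Squaring and integrating over the starting point gives $\|\hat\alpha-\alpha\|\ge ch^r$. Step 4 then gives $\|\hat\alpha-\alpha\|\gtrsim\tau^{-1}$. This completes the proof if $\gamma\ge2$. If $\gamma<2$, Step 3, (A.9) and (A.8) give in addition
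$$N^{-r_*}\lesssim\|\hat\alpha-\alpha\|+\tau^{-1}+h^r\lesssim\|\hat\alpha-\alpha\| .\qquad∎$$

### A.4. Proof of the BIC results

**Proof of Theorem 3.** First let $N\asymp N_*$, so that $\tau_0h^r\asymp1$. Write $\mathbf m=(\mathbf T_i^T\alpha(\mathbf X_i))_i$ and
$$\Delta_S=R_S-R_{S_f}=\|\hat\alpha_S-\hat\alpha_{S_f}\|_n^2 .$$
By (A.7) with $\ell=\log\log n$, every model covered by Theorem 1 satisfies $|(I-\Pi_S)\mathbf m|^2=o_p(N\log n)$. These models include $S_f$, since $d_2\ge2$. Together with Lemma A.2, this gives for every $S$
$$\Delta_S^{1/2}=|(I-\Pi_S)\mathbf m|+o_p(\sqrt{N\log n}).\tag{A.12}$$
It also gives $R_{S_f}^{1/2}=|\zeta|+o_p(\sqrt n)$, so $cn\le R_{S_f}\le Cn$ w.h.p. Finally,
$$\mathrm{BIC}_S-\mathrm{BIC}_{S_f}=\log(1+\Delta_S/R_{S_f})-(q_{S_f}-q_S)\log(n)/n.\tag{A.13}$$

(i) Expression (A.13) is nonpositive at $\hat S$, so $\Delta_{\hat S}\le CN\log n$ w.h.p. Lemma A.2 and the proof of Theorem 1 yield
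$$\|\hat\alpha_{\hat S}-\alpha\|\le(\Delta_{\hat S}/\lambda)^{1/2}+\|\hat\alpha_{S_f}-\alpha\|=o_p\{\rho_n(\log n)^{2/\kappa}\}.$$
A model that omits a nonzero component has error at least the norm of that component. Hence $\hat S\supseteq S_0$ w.h.p.

(ii) Let $S$ be covered by Theorem 1, and let $S'\supsetneq S$. Then $\Delta_S=o_p(N\log n)$ by (A.12), while $\Delta_{S'}\ge0$ and $q_{S'}-q_S\ge N$. By (A.13), $\mathrm{BIC}_{S'}>\mathrm{BIC}_S$ w.h.p. Taking $S=S_0$ proves (ii).

(iii) By the comparison in (ii), a model containing $S_0$ with three or more variables loses to one with two. It remains to exclude $S_0$.

Apply Lemma A.5 with $E_{r+1}=[-1/5,-1/10]$ and $m=N^{1-1/(p+2)}\log n$. W.h.p. there is a trap lying within a single cell, of level
$$u=\tau_0N^{1/\{(p+2)\kappa\}}(\log n)^{-1/\kappa}.$$
For this trap $\Lambda f=0$ for every spline $f$. By (A.6),
$$|(I-\Pi_{S_0})\mathbf m|^2\ge cu^2h^{2r}\gtrsim N^{\kappa_2/\kappa}.$$
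Since $\kappa<\kappa_2$, (A.12) shows that $\Delta_{S_0}/(N\log n)\to\infty$ in probability. But $\Delta_{\hat S}\le CN\log n$ w.h.p., so $\hat S\ne S_0$ w.h.p.

Now let $N=\hat N$. By Section 3.2, outside an event of arbitrarily small probability, $\hat N$ equals one of a bounded number of deterministic sequences of order $N_*$. The conclusions hold for each of these, with the same power of $\log n$ in (i). They therefore hold for $\hat N$. ∎
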